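\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=red,urlcolor=blue,bookmarks=false]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
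\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hor}{hor}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Randomized Kaczmarz with Optimally Weighted Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized Kaczmarz (RK) with averaging is a parallel method for large least-squares problems that takes a weighted average of several RK steps at each iteration. On inconsistent systems it stalls at a convergence horizon, which for uniform weights can grow like the reciprocal of the smallest squared singular value. We give explicit weights and probabilities for which the known error bound is replaced by an identity, and the smallest squared singular value in the horizon is replaced by the mean one. The guaranteed rate of convergence does not get worse. We show that, unless some leverage score is large, this choice has exactly the smallest worst-case horizon among all choices with the same mean update. A horizon of the same order can be reached with probabilities computed from four auxiliary RK runs.
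\end{abstract}

\section{Introduction}
Linear systems that come from measured data usually have many more equations than unknowns, and noise usually makes these equations contradict one another. Given $\mA\in\R^{m\times n}$ and $b\in\R^m$, we consider the possibly inconsistent system
\begin{equation}\label{eqn:system}
\mA x=b.
\end{equation}
Throughout, $\mA$ has full column rank and its rows $\mA_1,\dots,\mA_m$ are nonzero. Our target is the \emph{least-squares solution} $x^\star\eqdef\mA^\dagger b$. Its \emph{residual} $r^\star\eqdef b-\mA x^\star$ satisfies $\mA^\top r^\star=0$. For an iterate $x^k$ we write $e^k\eqdef x^k-x^\star$ and $r^k\eqdef b-\mA x^k$.

The Euclidean norm is $\norm{\cdot}$, and $\norm{x}_\mZ^2\eqdef\ve{x}{\mZ x}$. We set
\[
\mH\eqdef\frac{\mA^\top\mA}{\norm{\mA}_F^2},\qquad
\kappa^2\eqdef\frac{\norm{\mA}_F^2}{\sigma_{\min}^2(\mA)},\qquad
\ell_i\eqdef\mA_i(\mA^\top\mA)^{-1}\mA_i^\top .
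\]
The eigenvalues $s_1,\dots,s_n$ of $\mH$ sum to one, so $\kappa^2=1/s_{\min}$ is at least $n$. It can be arbitrarily large for any fixed $n\ge2$. The \emph{leverage scores} $\ell_i$ lie in $(0,1]$ and sum to $n$.

\subsection{Randomized Kaczmarz}
The Kaczmarz method \cite{Kac} solves \eqref{eqn:system} by projecting onto one equation at a time. In the randomized version (RK) of Strohmer and Vershynin \cite{SV}, row $i$ is drawn with the \emph{row-norm probability} $\norm{\mA_i}^2/\norm{\mA}_F^2$. Its error satisfies \cite{Nee,ZF}
\begin{equation}\label{eqn:rk}
\E{\norm{e^k}^2}\le\left(1-\frac1{\kappa^2}\right)^k\norm{e^0}^2+\kappa^2\,\frac{\norm{r^\star}^2}{\norm{\mA}_F^2}.
\end{equation}
We call the limiting mean squared error the \emph{convergence horizon}. In \eqref{eqn:rk}, poor conditioning both slows the convergence and enlarges the horizon.

\subsection{Randomized Kaczmarz with Averaging}
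Moorman, Tu, Molitor and Needell \cite{MTMN} analyze the parallel method in Algorithm~\ref{algo:rka}. Each of $q$ threads computes an RK step, and the steps are weighted and averaged.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State \textbf{Input} $\mA$, $b$, $x^0$, weights $w\in\R^m$, probabilities $p\in\R^m$, number of threads $q$
\For{$k=0,1,2,\dots$}
\State Draw a list $\tau_k$ of $q$ independent indices with distribution $p$
\State $x^{k+1}\gets x^k+\frac1q\sum_{i\in\tau_k}w_i\frac{b_i-\mA_ix^k}{\norm{\mA_i}^2}\mA_i^\top$
\EndFor
\end{algorithmic}
\caption{Randomized Kaczmarz with Averaging \cite{MTMN}}\label{algo:rka}
\end{algorithm}

To make $x^\star$ the fixed point of the mean update, they couple the weights to the probabilities. We keep their hypothesis throughout, so that $p$ and $\alpha$ determine $w$.

\begin{assumption}\label{ass:coupling}
There is a relaxation parameter $\alpha>0$ such that $p_iw_i/\norm{\mA_i}^2=\alpha/\norm{\mA}_F^2$ for all $i$.
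\end{assumption}

With $\mW$ the diagonal matrix of weights, their main result \cite[Theorem 1]{MTMN} is
\begin{equation}\label{eqn:old}
\E{\norm{e^{k+1}}^2\mid e^k}\le\sigma_{\max}\left((\mI-\alpha\mH)^2-\frac{\alpha^2}{q}\mH^2\right)\norm{e^k}^2+\frac\alpha q\frac{\norm{r^k}_\mW^2}{\norm{\mA}_F^2}.
\end{equation}
For uniform weights $w_i=\alpha$, which go with the row-norm probabilities, they eliminate $r^k$ \cite[Corollary 1]{MTMN}. Put
\[
\rho_u\eqdef\max_j\left\{(1-\alpha s_j)^2+\frac{\alpha^2}{q}s_j(1-s_j)\right\},\qquad h_u\eqdef\frac{\alpha^2}{q(1-\rho_u)}.
\]
When $\rho_u<1$, iterating their corollary gives
\begin{equation}\label{eqn:old-unif}
\E{\norm{e^k}^2}\le\rho_u^k\norm{e^0}^2+h_u\frac{\norm{r^\star}^2}{\norm{\mA}_F^2},\qquad\text{where}\quad h_u\ge\frac{\alpha\kappa^2}{2q-\alpha}.
\end{equation}
Adding threads shrinks this horizon, but the factor $\kappa^2$ remains.

\subsection{Contributions}
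We show that the factor $\kappa^2$ in the horizon comes from the choice of weights. For explicit probabilities $p^\star$ that do not depend on $b$, we replace \eqref{eqn:old} by an identity and find the horizon exactly for every $b$. It equals $h\norm{r^\star}^2/\norm{\mA}_F^2$, where $h$ is given in closed form. Whenever \eqref{eqn:old-unif} applies, our rate is at least as good as $\rho_u$, and
\[
h\le\min\left\{h_u,\ \frac{\alpha n}{2q-\alpha(1+(q-1)s_{\max})}\right\}.
\]
For $\alpha=1$ this gives $h\le n/q$ for every matrix, against $h_u\ge\kappa^2/(2q-1)$. The gain is unbounded, and no analysis of uniform weights can match it.

We then prove that the result is optimal under Assumption~\ref{ass:coupling}. Our range of $\alpha$ is exactly the range in which some choice of weights has a bounded horizon. If the leverage scores are below an explicit threshold, then $p^\star$ is the unique minimizer of the worst-case horizon on the given matrix. The threshold exceeds $0.48$ when $\alpha s_{\max}\le1$. For one thread it is $1/2$, and this is sharp. Even probabilities that adapt to $b$ and to the iterates cannot beat the order $\alpha n/q$ on such matrices.

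Finally, we show that this order can be reached without knowing the leverage scores, by an estimator that uses only RK steps and one pass over $\mA$.

\subsection{Organization}
Section~\ref{sec:conv} derives the probabilities $p^\star$, and Section~\ref{sec:general} states the main theorem. Section~\ref{sec:unif} compares it with uniform weights and specializes it to one thread. Section~\ref{sec:opt} contains the lower bounds. Section~\ref{sec:suggested} treats general weights and estimated probabilities, and Section~\ref{sec:tail} gives a consequence for tail averaging. The proofs are in the appendices.

\subsection{Related Work}
For consistent systems, averaged updates are analyzed by Richt\'arik and Tak\'a\v{c} \cite{RT} and by Necoara \cite{Nec}. For inconsistent systems, Wang, Agaskar and Lu \cite{WAL} express the mean squared error of RK exactly, for given probabilities, through matrices of size $n^2\times n^2$. Our question is how small the limit can be made.

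Algorithm~\ref{algo:rka} is mini-batch stochastic gradient descent (SGD) with importance sampling. Needell, Srebro and Ward \cite{NSW} use this view of RK and propose mixing row-norm and uniform probabilities. Tondji, Mahamat and Tondji \cite{TMT} work under Assumption~\ref{ass:coupling} with fresh noise of known variances, and minimize the noise term of a one-step bound. In both works, the resulting noise bounds depend on the conditioning of $\mA$.

The closest results are in the literature on SGD for least squares. D\'efossez and Bach \cite{DB} optimize the sampling separately for the asymptotic bias and variance of the averaged iterate, and leverage scores appear in their answer for the variance. Jain et al.\ \cite{JKKNS,JKKNPS} bound the limiting covariance of the iterates. We borrow the covariance operators and the bias--variance splitting from these papers. If one inserts the equal mixture of leverage and row-norm probabilities into the refined covariance bound of \cite{JKKNPS}, with $q=1$ and $\alpha\le1/4$, one obtains a horizon $O(\alpha n+\alpha^2n^2)\norm{r^\star}^2/\norm{\mA}_F^2$. This is already free of $\kappa$, but it is quadratic in $n$. We remove the quadratic term, cover every admissible $\alpha$ and $q$, and identify the exact minimax constant.

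Sampling by squared norms is a standard way to control variance in randomized matrix multiplication \cite{DKM}. Yang, Chow, R\'e and Mahoney \cite{YCRM} combine leverage score sampling with SGD and preconditioning. Estimating leverage scores from random probes goes back to Spielman and Srivastava \cite{SS}; there, and in \cite{AKKLNS}, each probe requires a linear solve. Our lower bound uses a relative of a theorem of Saunderson, Chandrasekaran, Parrilo and Willsky \cite{SCPW}, which says that a subspace with all leverage scores below $1/2$ lies in the null space of a correlation matrix. We need a different diagonal and give a separate proof.

The horizon can also be removed by changing the algorithm. Extended RK \cite{ZF} uses the columns of $\mA$, and variance reduction \cite{XQH} tracks a residual of length $m$. Epperly, Goldshlager and Webber \cite{EGW} average the tail of the RK iterates; we improve their variance term in Section~\ref{sec:tail}. Our lower bounds concern only the iterates of Algorithm~\ref{algo:rka}.

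\section{Convergence of RK with Averaging}\label{sec:conv}
The bound \eqref{eqn:old} follows the Euclidean norm of the error through one iteration. We instead follow a general quadratic form, and then choose the form and the probabilities together.

\begin{definition}\label{def:G}
Define the matrix $\mG$ and the linear map $\cL$ on symmetric matrices by
\[
\mG\eqdef2\mI-\alpha\left(1-\frac1q\right)\mH,\qquad
\cL(\mZ)\eqdef\alpha(\mH\mZ+\mZ\mH)-\alpha^2\left(1-\frac1q\right)\mH\mZ\mH .
\]
The eigenvalues of $\mG$ are $g_j\eqdef2-\alpha(1-1/q)s_j$. When they are positive, let $\nu\eqdef g_{\max}/g_{\min}$.
\end{definition}

If $\mZ$ commutes with $\mH$, then $\cL(\mZ)=\alpha\mG\mH\mZ$. The next lemma is proved in Appendix~\ref{app:step}. Its case $\mZ=\mI$ is the computation behind \eqref{eqn:old}.

\begin{lemma}\label{lem:step}
For every symmetric $\mZ\in\R^{n\times n}$,
\[
\E{\ve{e^{k+1}}{\mZ e^{k+1}}\mid e^k}=\ve{e^k}{(\mZ-\cL(\mZ))e^k}+\frac{\alpha^2}{q\norm{\mA}_F^4}\sum_{i=1}^m\frac{\mA_i\mZ\mA_i^\top}{p_i}(r_i^k)^2 .
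\]
\end{lemma}

\subsection{Choice of Weights and Probabilities}
The last sum depends on how the residual is spread over the rows. This dependence disappears if $\mZ$ is a positive definite matrix $\mX$ and $p_i$ is proportional to $\mA_i\mX\mA_i^\top$. Since $\norm{r^k}^2=\norm{\mA e^k}^2+\norm{r^\star}^2$, the last term of Lemma~\ref{lem:step} then equals
\begin{equation}\label{eqn:collapse}
\frac{\alpha^2}{q}\tr(\mH\mX)\left(\ve{e^k}{\mH e^k}+\frac{\norm{r^\star}^2}{\norm{\mA}_F^2}\right).
\end{equation}
To read off the Euclidean horizon, we want the terms in $e^k$ to produce a decrease of exactly $\norm{e^k}^2$. We therefore look for a matrix $\mX$ and a number $h$ with
\begin{equation}\label{eqn:design}
\cL(\mX)=\mI+h\mH,\qquad h=\frac{\alpha^2}{q}\tr(\mH\mX).
\end{equation}
These equations have a positive solution under the following condition on $\alpha$.

\begin{assumption}\label{ass:alpha}
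The matrix $\mG$ is positive definite, and $\displaystyle\psi\eqdef\frac\alpha q\sum_{j=1}^n\frac{s_j}{g_j}<1$.
\end{assumption}

\begin{definition}\label{def:star}
Under Assumption~\ref{ass:alpha}, define
\[
h\eqdef\frac{\alpha}{q(1-\psi)}\sum_{j=1}^n\frac1{g_j},\qquad
\mX\eqdef\frac1\alpha\mG^{-1}(\mH^{-1}+h\mI),\qquad
p_i^\star\eqdef\frac{\mA_i\mX\mA_i^\top}{\tr(\mA\mX\mA^\top)},
\]
and let $\rho\eqdef1-1/\sigma_{\max}(\mX)$.
\end{definition}

The first equation of \eqref{eqn:design} holds because $\mX$ commutes with $\mH$. The second holds because $\frac{\alpha^2}{q}\tr(\mH\mX)=(1-\psi)h+\psi h$.

Assumption~\ref{ass:alpha} implies $\alpha s_{\max}<qg_{\min}$, which rearranges to $\alpha s_{\max}<2$. Hence $2/q\le g_j\le2$ and $\nu\le q$. If $\alpha s_{\max}\le1$, then also $\nu\le2$.

\subsection{General Result}\label{sec:general}
Our main theorem describes Algorithm~\ref{algo:rka} with the probabilities $p^\star$. It is proved in Appendix~\ref{app:main}.

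\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:coupling} and~\ref{ass:alpha} hold and $p=p^\star$. Then $0\le\rho<1$, and for every $b$ and $x^0$,
\begin{equation}\label{eqn:identity}
\E{\norm{e^{k+1}}_\mX^2\mid e^k}=\norm{e^k}_\mX^2-\norm{e^k}^2+h\frac{\norm{r^\star}^2}{\norm{\mA}_F^2}.
\end{equation}
The convergence horizon is exactly
\begin{equation}\label{eqn:limit}
\lim_{k\to\infty}\E{\norm{e^k}^2}=h\frac{\norm{r^\star}^2}{\norm{\mA}_F^2},
\end{equation}
and for every $k\ge0$,
\begin{equation}\label{eqn:finite}
\sqrt{\E{\norm{e^k}^2}}\le\sqrt{3\nu\rho^k}\,\norm{e^0}+\sqrt h\,\frac{\norm{r^\star}}{\norm{\mA}_F}.
\end{equation}
\end{theorem}

The horizon depends on $\mA$ only through its singular values, and on $b$ only through $\norm{r^\star}$. A small singular value contributes about $1/2$ to the sum $\sum_j1/g_j$, however small it is. Although $\mX$ may be very ill conditioned, its condition number does not enter the prefactor in \eqref{eqn:finite}.

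\section{Comparison with Uniform Weights}\label{sec:unif}
In the notation of Definition~\ref{def:G},
\begin{equation}\label{eqn:rhou}
1-\rho_u=\min_j\alpha s_j\left(g_j-\frac\alpha q\right).
\end{equation}
Thus \eqref{eqn:old-unif} applies exactly when $qg_{\min}-\alpha=2q-\alpha(1+(q-1)s_{\max})$ is positive. On this whole range, Theorem~\ref{thm:main} improves both the rate and the horizon.

\begin{corollary}\label{cor:compare}
Suppose $\rho_u<1$. Then Assumption~\ref{ass:alpha} holds, $\rho\le\rho_u$ and $h\le h_u$. Both inequalities are strict unless $p^\star$ is the row-norm distribution. Moreover,
\[
\frac{\alpha n}{2q-\alpha}\le h\le\frac{\alpha n}{2q-\alpha(1+(q-1)s_{\max})}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:compare}. Because of its prefactor and cross term, \eqref{eqn:finite} need not be smaller than \eqref{eqn:old-unif} in the early iterations.

The factor $\kappa^2$ in \eqref{eqn:old-unif} is really present for uniform weights. Appendix~\ref{app:examples} gives, for any prescribed singular values, a system on which their horizon is at least $\frac{\alpha\kappa^2}{2q-\alpha}\norm{r^\star}^2/\norm{\mA}_F^2$. On that system, with $\alpha=1$, uniform weights need more than $\kappa^2/(2n)$ threads to reach the horizon that $p^\star$ reaches with one.

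\subsection{Randomized Kaczmarz}
With one thread, Algorithm~\ref{algo:rka} is RK with a relaxation parameter $w_i$ for each row, and $p^\star$ takes a simple form.

\begin{corollary}\label{cor:rk}
Suppose $q=1$ and $0<\alpha<2$. Then Theorem~\ref{thm:main} holds with $\nu=1$ and
\[
p_i^\star=\left(1-\frac\alpha2\right)\frac{\ell_i}{n}+\frac\alpha2\,\frac{\norm{\mA_i}^2}{\norm{\mA}_F^2},\qquad
h=\frac{\alpha n}{2-\alpha},\qquad\rho=1-\frac{2\alpha}{\kappa^2+h}.
\]
\end{corollary}

See Appendix~\ref{app:rk} for the proof. Table~\ref{tab:rk} compares the case $\alpha=1$ with \eqref{eqn:rk}. The two methods have the same mean update and the same cost per iteration.

\begin{table}[ht]
\caption{Rate and horizon for $q=\alpha=1$.}\label{tab:rk}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
Probabilities & Guaranteed rate & Convergence horizon\\\hline
row-norm \cite{SV,ZF,MTMN} & $1-1/\kappa^2$ & up to $\kappa^2\norm{r^\star}^2/\norm{\mA}_F^2$\\\hline
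$p^\star$ (Corollary~\ref{cor:rk}) & $1-2/(\kappa^2+n)$ & exactly $n\norm{r^\star}^2/\norm{\mA}_F^2$
\end{tabular}
\end{table}

\section{Optimality of the Convergence Horizon}\label{sec:opt}
We now fix $\mA$, $\alpha$ and $q$, and compare $p^\star$ with all other choices allowed by Assumption~\ref{ass:coupling}. Define the \emph{worst-case horizon} of $p$ by
\[
\hor(p)\eqdef\sup\left\{\limsup_{k\to\infty}\E{\norm{e^k}^2}\ :\ x^0\in\R^n,\ b\in\R^m,\ \norm{r^\star}\le\norm{\mA}_F\right\}.
\]
Theorem~\ref{thm:main} gives $\hor(p^\star)=h$ when $m>n$. For a lower bound we need residuals that are hard for every $p$. The difficulty is that a residual must be orthogonal to the range of $\mA$. Let
\[
\mu\eqdef\max_i\ell_i,\qquad
\theta\eqdef\min\left\{1,\ \frac{4\nu}{(1+\nu)^2}\left(\frac{1-\mu}{\mu}\right)^2\right\}.
\]
The following lemma, proved in Appendix~\ref{app:residual}, supplies the covariance of a suitable random residual.

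\begin{lemma}\label{lem:residual}
Suppose $\mG$ is positive definite. Let $\mY\eqdef(\alpha\mG\mH)^{-1}$ and $y_i\eqdef\mA_i\mY\mA_i^\top/\norm{\mA}_F^2$. There is a positive semidefinite $\mR\in\R^{m\times m}$ with $\mR\mA=0$ and $\theta y_i\le\mR_{ii}\le y_i$ for all $i$.
\end{lemma}

\begin{theorem}\label{thm:lower}
If Assumption~\ref{ass:alpha} fails, then $\hor(p)=\infty$ for every $p$. If it holds, then for every $p$,
\[
\hor(p)\ge\theta h\sum_{i=1}^m\frac{(p_i^\star)^2}{p_i}\ge\theta h .
\]
In particular, if it holds and $\mu\le2\sqrt\nu/(1+\sqrt\nu)^2$, then $\min_p\hor(p)=h$ and $p^\star$ is the only minimizer.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The leverage scores have mean $n/m$, so the condition on $\mu$ is mild for tall systems. It holds if $\mu\le0.48$ and $\alpha s_{\max}\le1$. For $q=1$ it reads $\mu\le1/2$. This constant is sharp: for each $\mu\in(1/2,1)$, Appendix~\ref{app:examples} gives a matrix on which $p^\star$ is not a minimizer.

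One might hope to do better by looking at $b$ or at the current residual. The next theorem, proved in Appendix~\ref{app:adaptive}, limits what can be gained.

\begin{theorem}\label{thm:adaptive}
Suppose Assumption~\ref{ass:alpha} holds and $\mu<1$. There is a right-hand side $b$ with $r^\star\ne0$ and the following property. Let the probabilities at each iteration be any function of $\mA$, $b$, $x^0$ and the earlier samples, with weights that satisfy Assumption~\ref{ass:coupling} for the given $\alpha$. Then
\[
\limsup_{k\to\infty}\E{\norm{e^k}^2}\ge\frac{2\sqrt\theta}{\pi}(1-\psi)\,h\,\frac{\norm{r^\star}^2}{\norm{\mA}_F^2}\ge\frac{\sqrt\theta}{\pi}\,\frac{\alpha n}{q}\,\frac{\norm{r^\star}^2}{\norm{\mA}_F^2}.
\]
\end{theorem}

\section{Suggested Probabilities When Leverage Scores Are Unknown}\label{sec:suggested}
Computing $p^\star$ directly costs about as much as factoring $\mA$. This is acceptable when the expensive step is observing entries of $b$, but often it is not. We first give a bound for general weights, which shows that crude estimates suffice. It is proved in Appendix~\ref{app:robust}.

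\begin{theorem}\label{thm:robust}
Let $p$ be fixed, or drawn at random before Algorithm~\ref{algo:rka} starts. Suppose there are constants $\bar w<qg_{\min}$ and $\Lambda$ such that, for every $i$, we have $w_i\le\bar w$ almost surely and $\E{\ell_i/p_i}\le\Lambda$. Then
\[
\sqrt{\E{\norm{e^k}^2}}\le\sqrt{\bar\rho^{\,k}}\,\norm{e^0}+\sqrt{\bar h}\,\frac{\norm{r^\star}}{\norm{\mA}_F},
\]
where the expectation includes the choice of $p$, and
\[
\bar\rho\eqdef1-\min_j\alpha s_j\left(g_j-\frac{\bar w}q\right),\qquad\bar h\eqdef\frac{\alpha\Lambda}{qg_{\min}-\bar w}.
\]
\end{theorem}

Uniform weights satisfy the hypothesis with $\Lambda=\kappa^2$, and we want $\Lambda=O(n)$. Each ratio $\ell_i/p_i$ only has to be small in expectation, so a constant number of random probes is enough. Algorithm~\ref{algo:pilot} produces the probes by running RK on $\mA z=0$ with Gaussian noise added at every step.

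\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State \textbf{Input} $\mA$, number of steps $K$, mixing parameter $\delta\in(0,1)$
\For{$l=1,\dots,4$, independently}
\State $z_l\gets0$
\For{$K$ steps}
\State Draw $i$ with probability $\norm{\mA_i}^2/\norm{\mA}_F^2$ and, independently, $\xi\sim N(0,\mI_n)$
\State $z_l\gets z_l-\frac{\mA_iz_l}{\norm{\mA_i}^2}\mA_i^\top+\xi$
\EndFor
\EndFor
\State $\hat\ell_i\gets\sum_{l=1}^4(\mA_iz_l)^2$ for $i=1,\dots,m$
\State \textbf{Output} $p_i=(1-\delta)\norm{\mA_i}^2/\norm{\mA}_F^2+\delta\,\hat\ell_i/\sum_j\hat\ell_j$
\end{algorithmic}
\caption{Probabilities from Four Auxiliary Runs}\label{algo:pilot}
\end{algorithm}

\begin{theorem}\label{thm:pilot}
If $K\ge\kappa^2$, then the output of Algorithm~\ref{algo:pilot} and its coupled weights satisfy $w_i\le\alpha/(1-\delta)$ and $\E{\ell_i/p_i}\le56n/\delta$ for every $i$.
\end{theorem}

The proof is in Appendix~\ref{app:pilot}. For example, take $\alpha=\delta=1/2$ and any $q$. Then $\bar w=1$ and $qg_{\min}-\bar w\ge q$, so Theorem~\ref{thm:robust} holds with
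\[
\bar\rho\le1-\frac1{2\kappa^2},\qquad\bar h\le\frac{56n}{q}.
\]
We have not optimized the constant. The extra work is $4K$ steps of cost $O(n)$ and one pass over $\mA$. For comparison, \eqref{eqn:rk} needs about $\kappa^2$ steps to reduce the error by a constant factor, and computing the row norms also takes one pass. Algorithm~\ref{algo:pilot} needs an upper estimate of $\kappa^2$, but it forms no $n\times n$ matrix and does not read $b$.

\section{Tail Averaging}\label{sec:tail}
A smaller horizon also gives a more accurate average of the iterates. The passage from one to the other follows \cite{JKKNPS,EGW} and is carried out in Appendix~\ref{app:tail}.

\begin{corollary}\label{cor:tail}
Suppose $\alpha s_{\max}\le1$, and let $\bar x=\frac1J\sum_{k=k_0}^{k_0+J-1}x^k$. In the setting of Theorem~\ref{thm:main},
\[
\sqrt{\E{\norm{\mA(\bar x-x^\star)}^2}}\le\sqrt{3\nu\rho^{k_0}}\,\sigma_{\max}(\mA)\norm{e^0}+\sqrt{\frac{2h}{\alpha J}}\,\norm{r^\star}.
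\]
In the setting of Theorem~\ref{thm:robust}, the same holds with $\bar\rho^{\,k_0}$ and $\bar h$ in place of $3\nu\rho^{k_0}$ and $h$.
\end{corollary}

For $\alpha=1$ we have $h\le n/q$. If the tail uses $t=qJ$ rows, the resulting variance term for $\norm{\bar x-x^\star}^2$ is at most
\[
\frac{2n}{t}\,\frac{\norm{r^\star}^2}{\sigma_{\min}^2(\mA)}.
\]
The corresponding term for tail-averaged RK has $2\kappa^2-1$ in place of $2n$ \cite[Theorem 2]{EGW}. The same paper shows that no method reading $t$ entries of $b$ can guarantee a factor below $n$ on all problems \cite[Proposition 1]{EGW}, and approaches that value by preconditioning. Corollary~\ref{cor:tail} comes within a factor of two by changing only the weights and probabilities.

\section{Conclusion}
Choosing the probabilities together with the norm in which the error is measured turns the error bound for RK with averaging into an identity. The horizon then scales with $n$ in place of $\kappa^2$, with no loss in the guaranteed rate. On matrices without large leverage scores, this horizon is the exact minimax value for coupled weights, and its order can be reached at a setup cost comparable to that of RK itself. When some leverage scores are large, we have only located the minimax value between $\theta h$ and $h$.

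\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Dividing $\mA$ and $b$ by $\norm{\mA}_F$ does not change the iterates. In all the appendices we therefore assume $\norm{\mA}_F=1$. We write $a_i=\mA_i^\top$, so that $\mH=\sum_ia_ia_i^\top$ and $\ell_i=a_i^\top\mH^{-1}a_i$. Symmetric matrices carry the trace inner product and the semidefinite order $\preceq$.

By Assumption~\ref{ass:coupling}, $e^{k+1}-e^k$ is, given $e^k$, the average of $q$ independent copies of $d=\alpha r_i^ka_i/p_i$ with $i\sim p$. The mean of $d$ is $\alpha\mA^\top r^k=-\alpha\mH e^k$. In particular,
\begin{equation}\label{eqn:mean}
\E{e^{k+1}\mid e^k}=(\mI-\alpha\mH)e^k .
\end{equation}
Splitting the second moment into mean and covariance gives
\begin{align*}
\E{\ve{e^{k+1}}{\mZ e^{k+1}}\mid e^k}&=\ve{e^k}{(\mI-\alpha\mH)\mZ(\mI-\alpha\mH)e^k}\\
&\quad+\frac{\alpha^2}q\left(\sum_i\frac{a_i^\top\mZ a_i}{p_i}(r_i^k)^2-\ve{e^k}{\mH\mZ\mH e^k}\right).
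\end{align*}
The lemma follows since $(\mI-\alpha\mH)\mZ(\mI-\alpha\mH)-\frac{\alpha^2}q\mH\mZ\mH=\mZ-\cL(\mZ)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Bias and Variance for Arbitrary Probabilities}\label{app:bv}
This subsection adapts the standard splitting of \cite{DB,JKKNPS}, and applies to any fixed $p$. Define
\[
\cS(\mZ)\eqdef\frac{\alpha^2}q\sum_i\frac{a_i^\top\mZ a_i}{p_i}a_ia_i^\top,\qquad
\cT(\mZ)\eqdef\mZ-\cL(\mZ)+\cS(\mZ),\qquad
\mN\eqdef\frac{\alpha^2}q\sum_i\frac{(r_i^\star)^2}{p_i}a_ia_i^\top .
\]
The maps $\cL$, $\cS$ and $\cT$ are self-adjoint. Let $\mB_k=\mI-\frac\alpha q\sum_{i\in\tau_k}a_ia_i^\top/p_i$. Lemma~\ref{lem:step} with $r^\star=0$ shows that $\cT(\mZ)=\E{\mB_k\mZ\mB_k}$. Hence $\cT$, like $\cS$, preserves the semidefinite order.

Write $e^k=u^k+v^k$, where $u^k=\mB_{k-1}\cdots\mB_0e^0$ and $v^k$ is the error of the run that starts at $x^\star$ and uses the same samples. By independence,
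\begin{equation}\label{eqn:bias}
\E{\norm{u^k}^2}=\ve{e^0}{\cT^k(\mI)e^0}.
\end{equation}
Let $\mC_k=\E{v^k(v^k)^\top}$. By \eqref{eqn:mean}, $v^k$ has mean zero, so $\E{(r_i^\star-a_i^\top v^k)^2}=(r_i^\star)^2+a_i^\top\mC_ka_i$. Lemma~\ref{lem:step} now gives $\ve{\mZ}{\mC_{k+1}}=\ve{\cT(\mZ)}{\mC_k}+\ve{\mZ}{\mN}$ for all symmetric $\mZ$. Therefore
\begin{equation}\label{eqn:var}
\mC_k=\sum_{t=0}^{k-1}\cT^t(\mN),
\end{equation}
which is nondecreasing in $k$.

Call $p$ \emph{stable} if $\cT^k(\mI)\to0$. Every symmetric matrix lies between two multiples of $\mI$, so stability implies $\cT^k\to0$. The eigenvalues of $\cT$ then lie in $(-1,1)$. Thus $\cL-\cS$ is a positive definite operator, and
\[
\mX_p\eqdef(\cL-\cS)^{-1}(\mI)=\sum_{t=0}^\infty\cT^t(\mI)\succeq0 .
\]
For stable $p$, \eqref{eqn:bias} tends to zero and \eqref{eqn:var} converges. Consequently
\begin{equation}\label{eqn:horizon-p}
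\lim_{k\to\infty}\E{\norm{e^k}^2}=\sup_k\E{\norm{v^k}^2}=\ve{\mN}{\mX_p}=\frac{\alpha^2}q\sum_i\frac{a_i^\top\mX_pa_i}{p_i}(r_i^\star)^2 .
\end{equation}

\subsection{The Identity and the Horizon}
Now let $p=p^\star$. Lemma~\ref{lem:step} with $\mZ=\mX$, together with \eqref{eqn:collapse} and \eqref{eqn:design}, gives \eqref{eqn:identity}.

By \eqref{eqn:design}, $\frac{\alpha^2}q a_i^\top\mX a_i/p_i^\star=h$ for every $i$. Hence $\cS(\mX)=h\mH$ and $\cT(\mX)=\mX-\mI$. Since $\cT(\mX)\succeq0$, we have $\mX\succeq\mI$. So $\omega\eqdef\sigma_{\max}(\mX)\ge1$ and $\rho=1-1/\omega\in[0,1)$. Also $\cT(\mX)\preceq\rho\mX$, and therefore
\begin{equation}\label{eqn:decay}
\cT^k(\mI)\preceq\cT^k(\mX)\preceq\rho^k\mX\preceq\omega\rho^k\mI .
\end{equation}
Thus $p^\star$ is stable and $\mX_{p^\star}=\mX$. Equation~\eqref{eqn:horizon-p} gives \eqref{eqn:limit}, and also $\E{\norm{v^k}^2}\le h\norm{r^\star}^2$ for all $k$.

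\subsection{The Bound at Finite Times}
By \eqref{eqn:bias} and the triangle inequality in $L^2$, \eqref{eqn:finite} follows once we show
\begin{equation}\label{eqn:prefactor}
\cT^k(\mI)\preceq3\nu\rho^k\mI .
\end{equation}
The definition of $\mX$ gives $\mG^{-1}\preceq\frac\alpha h\mX$. Hence $\cS(\mG^{-1})\preceq\alpha\mH=\cL(\mG^{-1})$, that is, $\cT(\mG^{-1})\preceq\mG^{-1}$. So $\cT^t(\mG^{-1})$ is nonincreasing in $t$, and for $0\le t\le k$,
\begin{equation}\label{eqn:monotone}
\cT^k(\mI)\preceq g_{\max}\cT^k(\mG^{-1})\preceq g_{\max}\cT^t(\mG^{-1})\preceq\nu\,\cT^t(\mI).
\end{equation}
Let $j=\lfloor\omega\rfloor$. If $k<j-1$, then $\rho^k\ge(1-1/\omega)^{\omega-1}>1/3$, and \eqref{eqn:monotone} with $t=0$ gives \eqref{eqn:prefactor}.

If $k\ge j-1$, average \eqref{eqn:monotone} over $t=k-j+1,\dots,k$. Using $\mX=\sum_{t\ge0}\cT^t(\mI)$ and \eqref{eqn:decay},
\[
\cT^k(\mI)\preceq\frac\nu j\,\cT^{k-j+1}(\mX)\preceq\nu\,\frac\omega j\,\rho^{k-j+1}\mI .
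\]
For $j=1$ we have $\omega/j<2$, and \eqref{eqn:prefactor} follows. For $j\ge2$, the factor $\frac\omega j\rho^{1-j}=\omega^j/(j(\omega-1)^{j-1})$ is increasing in $\omega\in[j,j+1]$. It is therefore at most $(1+1/j)^j<3$, and \eqref{eqn:prefactor} follows again. \qed

\section{Proof of Lemma~\ref{lem:residual}}\label{app:residual}
The matrix $\mU=\mA\mH^{-1/2}$ has orthonormal columns, and its rows satisfy $\norm{\mU_i}^2=\ell_i$. The matrix $\Gamma=(\alpha\mG)^{-1}$ has condition number $\nu$, and $y_i=\mU_i\Gamma\mU_i^\top$. Put $\tilde y_i=\mU_i\Gamma^{-1}\mU_i^\top>0$. The Kantorovich inequality states that $y_i\tilde y_i\le\frac{(1+\nu)^2}{4\nu}\ell_i^2$. By the definition of $\theta$,
\begin{equation}\label{eqn:kant}
\theta y_i\le\frac{(1-\ell_i)^2}{\tilde y_i}\qquad\text{for all }i.
\end{equation}

Let $\mathcal K\subset\R^m$ be the set of diagonals of matrices $\mR\succeq0$ with $\mR\mU=0$. It is a convex cone. It is closed because a bound on the diagonal bounds every entry of $\mR$. Suppose that $\mathcal K$ misses the compact box $\prod_i[\theta y_i,y_i]$. By strict separation, there is $z\in\R^m$ such that $\ve zd\ge0$ for $d\in\mathcal K$ and $\ve zd<0$ for $d$ in the box. The set $\Omega=\{i:z_i<0\}$ is then nonempty, and evaluating at one vertex of the box gives
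\begin{equation}\label{eqn:vertex}
\sum_{i\notin\Omega}z_iy_i+\sum_{i\in\Omega}z_i\theta y_i<0 .
\end{equation}

We construct elements of $\mathcal K$ that contradict this. Let $\Pi=\mI-\mU\mU^\top$, and let $\mU_\Omega$ and $\Pi_\Omega$ consist of the rows indexed by $\Omega$. For $\varepsilon>0$, set
\[
\mF=\left(\mU_\Omega\Gamma^{-1}\mU_\Omega^\top+\varepsilon\mI\right)^{-1},\qquad\mR=\Pi_\Omega^\top\mF\,\Pi_\Omega .
\]
Then $\mR\succeq0$ and $\mR\mU=0$. If $c_i$ is the $i$th column of $\Pi_\Omega$, then $\mR_{ii}=c_i^\top\mF c_i$.

For $i\notin\Omega$ we have $c_i=-\mU_\Omega\mU_i^\top$. With $\mV=\mU_\Omega\Gamma^{-1/2}$, the inequality $\mV^\top(\mV\mV^\top+\varepsilon\mI)^{-1}\mV\preceq\mI$ gives $\mU_\Omega^\top\mF\mU_\Omega\preceq\Gamma$. Hence $\mR_{ii}\le y_i$.

For $i\in\Omega$, the entry of $c_i$ with index $i$ is $1-\ell_i$. By the Cauchy--Schwarz inequality,
\[
(1-\ell_i)^2\le(\mF^{-1})_{ii}\;c_i^\top\mF c_i=(\tilde y_i+\varepsilon)\mR_{ii}.
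\]
Combining the two cases with the signs of the $z_i$,
\[
0\le\sum_iz_i\mR_{ii}\le\sum_{i\notin\Omega}z_iy_i+\sum_{i\in\Omega}z_i\frac{(1-\ell_i)^2}{\tilde y_i+\varepsilon}.
\]
Letting $\varepsilon\to0$ and using \eqref{eqn:kant} contradicts \eqref{eqn:vertex}. So $\mathcal K$ meets the box. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
If $p$ is not stable, then some diagonal entry of $\cT^k(\mI)\succeq0$ does not tend to zero. Take $r^\star=0$, and let $e^0$ be an arbitrarily large multiple of the corresponding coordinate vector. Then \eqref{eqn:bias} shows that $\hor(p)=\infty$. From now on let $p$ be stable, so that $\cL-\cS$ is positive definite.

We first show that Assumption~\ref{ass:alpha} must hold. By the Cauchy--Schwarz inequality, for symmetric $\mZ$,
\begin{equation}\label{eqn:cs}
\ve{\mZ}{\cS(\mZ)}=\frac{\alpha^2}q\sum_i\frac{(a_i^\top\mZ a_i)^2}{p_i}\ge\frac{\alpha^2}q\tr(\mH\mZ)^2 .
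\end{equation}
Hence $\ve{\mZ}{\cL(\mZ)}>\frac{\alpha^2}q\tr(\mH\mZ)^2$ for $\mZ\ne0$. Taking $\mZ$ to be the projector onto the $j$th eigenvector of $\mH$ gives $g_j>0$. Taking $\mZ=\mG^{-1}$ then gives $q\psi>q\psi^2$, so $\psi<1$. This proves the first claim.

Next, by \eqref{eqn:horizon-p} and scaling, every $r$ with $\mA^\top r=0$ satisfies
\[
\hor(p)\norm r^2\ge\frac{\alpha^2}q\sum_i\frac{a_i^\top\mX_pa_i}{p_i}r_i^2 .
\]
Average this over $r\sim N(0,\mR)$, with $\mR$ from Lemma~\ref{lem:residual}. We have $\tr\mR\le\sum_iy_i=\tr(\mH\mY)$ and $\mR_{ii}\ge\theta a_i^\top\mY a_i$. Since $\cL$ is self-adjoint and $\cL(\mY)=\mI$, we obtain
\begin{equation}\label{eqn:lower1}
\hor(p)\tr(\mH\mY)\ge\theta\ve{\cS(\mX_p)}{\mY}=\theta\ve{\cL(\mX_p)-\mI}{\mY}=\theta(\tr\mX_p-\tr\mY).
\end{equation}

It remains to bound $\tr\mX_p$. Let
\[
\chi=\sum_i\frac{(p_i^\star)^2}{p_i}=1+\sum_i\frac{(p_i^\star-p_i)^2}{p_i}.
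\]
By \eqref{eqn:design} and the equality in \eqref{eqn:cs},
\[
\ve{\mX}{\cL(\mX)}=\tr\mX+h\tr(\mH\mX),\qquad\ve{\mX}{\cS(\mX)}=\chi h\tr(\mH\mX).
\]
Therefore
\[
0\le\ve{\mX_p-\mX}{(\cL-\cS)(\mX_p-\mX)}=\tr\mX_p-\tr\mX-(\chi-1)h\tr(\mH\mX).
\]
Finally, $\mX=\mY+h\mH\mY\succeq\mY$, so
\[
\tr\mX_p-\tr\mY\ge h\tr(\mH\mY)+(\chi-1)h\tr(\mH\mX)\ge\chi h\tr(\mH\mY).
\]
With \eqref{eqn:lower1}, this gives $\hor(p)\ge\theta h\chi$.

The condition $\mu\le2\sqrt\nu/(1+\sqrt\nu)^2$ is equivalent to $\theta=1$. The last claim follows because $\hor(p^\star)\le h$ by Theorem~\ref{thm:main}, while $\chi>1$ for $p\ne p^\star$. \qed

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}
We first choose the residual. Let $r\sim N(0,\mR)$, with $\mR$ from Lemma~\ref{lem:residual}. Since $\theta>0$, almost surely $r\ne0$ and $\mA^\top r=0$. The sum $\sum_i\sqrt{y_i\mR_{ii}}$ is at least $\tr\mR$, and also at least $\sqrt\theta\tr(\mH\mY)$. By Jensen's inequality,
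\[
\E{\Big(\sum_i\sqrt{y_i}\,|r_i|\Big)^2}\ge\frac2\pi\Big(\sum_i\sqrt{y_i\mR_{ii}}\Big)^2\ge\frac{2\sqrt\theta}\pi\tr(\mH\mY)\,\E{\norm r^2}.
\]
We can therefore fix $r^\star\ne0$ with $\mA^\top r^\star=0$ and
\begin{equation}\label{eqn:hard}
\Big(\sum_i\sqrt{y_i}\,|r_i^\star|\Big)^2\ge\frac{2\sqrt\theta}\pi\tr(\mH\mY)\norm{r^\star}^2 .
\end{equation}
Take $b=r^\star$.

Lemma~\ref{lem:step} and \eqref{eqn:mean} hold conditionally on the past, with the probabilities of the current iteration. Whatever these are, $\sum_iy_i(r_i^k)^2/p_i\ge(\sum_i\sqrt{y_i}|r_i^k|)^2$ by the Cauchy--Schwarz inequality. Take $\mZ=\mY$ and apply Jensen's inequality to obtain
\[
\E{\norm{e^k}^2}\ge\E{\norm{e^k}_\mY^2}-\E{\norm{e^{k+1}}_\mY^2}+\frac{\alpha^2}q\Big(\sum_i\sqrt{y_i}\,\big|\E{r_i^k}\big|\Big)^2 .
\]
Each iterate takes finitely many values, so all these expectations are finite. We may assume that $\E{\norm{e^k}^2}$ is bounded in $k$, since otherwise there is nothing to prove. Because $\alpha s_{\max}<2$, we have $\E{r^k}=r^\star-\mA(\mI-\alpha\mH)^ke^0\to r^\star$. Average the last display over $k<K$ and let $K\to\infty$. The telescoping terms vanish, leaving
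\[
\limsup_{k\to\infty}\E{\norm{e^k}^2}\ge\frac{\alpha^2}q\Big(\sum_i\sqrt{y_i}\,|r_i^\star|\Big)^2 .
\]
Now use \eqref{eqn:hard} and $\frac{\alpha^2}q\tr(\mH\mY)=\frac\alpha q\sum_jg_j^{-1}=(1-\psi)h\ge\frac{\alpha n}{2q}$. \qed

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}
The bound $w_i\le\bar w$ means that $p_i\ge\bar p_i\eqdef\alpha\norm{a_i}^2/\bar w$. Define $\bar\cT$ and $\bar\mN$ as in Appendix~\ref{app:bv}, with the deterministic numbers $\bar p_i$ in place of $p_i$. Then $\mN\preceq\bar\mN$, and $0\preceq\cT(\mZ)\preceq\bar\cT(\mZ)$ whenever $\mZ\succeq0$. In particular $\bar\cT$ preserves the semidefinite order. Also
\[
\bar\cT(\mI)=\mI-\alpha\mH\left(\mG-\frac{\bar w}q\mI\right)\preceq\bar\rho\,\mI ,
\]
with $\bar\rho<1$. By induction, $\cT^k(\mI)\preceq\bar\cT^k(\mI)\preceq\bar\rho^{\,k}\mI$. So $p$ is almost surely stable, and $\E{\norm{u^k}^2}\le\bar\rho^{\,k}\norm{e^0}^2$. In the same way,
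\[
\mC\eqdef\sum_{t\ge0}\cT^t(\mN)\preceq\bar\mC\eqdef\sum_{t\ge0}\bar\cT^t(\bar\mN).
\]
Taking the trace of $\bar\mC-\bar\cT(\bar\mC)=\bar\mN$ gives
\[
\alpha\left(g_{\min}-\frac{\bar w}q\right)\tr(\mH\bar\mC)\le\ve{\mI-\bar\cT(\mI)}{\bar\mC}=\frac{\alpha\bar w}q\norm{r^\star}^2 .
\]
It follows that
\begin{equation}\label{eqn:crude}
\sum_i\left((r_i^\star)^2+a_i^\top\bar\mC a_i\right)=\norm{r^\star}^2+\tr(\mH\bar\mC)\le\frac{qg_{\min}}{qg_{\min}-\bar w}\norm{r^\star}^2 .
\end{equation}

Now take the inner product of $\cL(\mC)=\cS(\mC)+\mN$ with $\mY=(\alpha\mG\mH)^{-1}$. Using $\cL(\mY)=\mI$ and $y_i\le\ell_i/(\alpha g_{\min})$,
\[
\tr\mC=\frac{\alpha^2}q\sum_i\frac{y_i}{p_i}\left((r_i^\star)^2+a_i^\top\mC a_i\right)
\le\frac{\alpha}{qg_{\min}}\sum_i\frac{\ell_i}{p_i}\left((r_i^\star)^2+a_i^\top\bar\mC a_i\right).
\]
On the right, only the ratios $\ell_i/p_i$ are random. Taking expectations and using \eqref{eqn:var} and \eqref{eqn:crude} gives $\E{\norm{v^k}^2}\le\E{\tr\mC}\le\bar h\norm{r^\star}^2$. The triangle inequality in $L^2$ completes the proof. \qed

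\section{Proof of Theorem~\ref{thm:pilot}}\label{app:pilot}
The bound on $w_i$ follows from $p_i\ge(1-\delta)\norm{a_i}^2$. For the other bound, we show that the sum of the estimates is small on average, and that a single estimate is rarely much smaller than $\ell_i$.

\subsection{The Sum of the Estimates}
Numbering the steps of one run backwards, its output is
\[
z=\sum_{t=0}^{K-1}\mQ_1\cdots\mQ_t\,\xi_t .
\]
Here the $\xi_t$ are standard Gaussian vectors, the $\mQ_t$ are identically distributed orthogonal projectors with mean $\mI-\mH$, and all of these are independent. The products $\mQ_1\cdots\mQ_t$ and $\mQ_t\cdots\mQ_1$ have the same distribution, and
\[
\E{\norm{\mA\mQ_t\cdots\mQ_1}_F^2}=\E{\norm{\mQ_t\cdots\mQ_1}_F^2}-\E{\norm{\mQ_{t+1}\cdots\mQ_1}_F^2}.
\]
Summing over $t$ gives
\begin{equation}\label{eqn:total}
\E{\norm{\mA z}^2}\le\norm{\mI}_F^2=n .
\end{equation}

\subsection{The Lower Tail of One Estimate}
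Fix $i$ and let $f^t=\mQ_t\cdots\mQ_1a_i$, with mean $\bar f^t=(\mI-\mH)^ta_i$. Given the projectors, $a_i^\top z$ is a centered Gaussian with variance $V=\sum_{t<K}\norm{f^t}^2$. Put
\[
\Phi=\sum_{t<K}(\mI-\mH)^{2t},\qquad\lambda=a_i^\top\Phi a_i=\sum_{t<K}\norm{\bar f^t}^2 .
\]
The eigenvalues of $\Phi$ are $(1-(1-s_j)^{2K})/(s_j(2-s_j))$. Since $0<s_j\le1$ and $Ks_j\ge1$,
\begin{equation}\label{eqn:Phi}
\mH\Phi\preceq\mI,\qquad\lambda\ge\frac{1-\exp(-2)}2\,\ell_i\ge0.43\,\ell_i .
\end{equation}
We claim that
\begin{equation}\label{eqn:smallball}
\mathbb P(V\le\eta\lambda)\le2\eta\qquad\text{for }0<\eta<1 .
\end{equation}

The vectors $\Delta_j=(\mQ_j-\mI+\mH)f^{j-1}$ are martingale differences, and $f^t-\bar f^t=\sum_{j=1}^t(\mI-\mH)^{t-j}\Delta_j$. Hence
\begin{equation}\label{eqn:mart}
\sum_{t<K}\ve{\bar f^t}{f^t}-\lambda=\sum_{j=1}^{K-1}\ve{c_j}{\Delta_j},\qquad c_j=\sum_{t=j}^{K-1}(\mI-\mH)^{2t-j}a_i .
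\end{equation}
The matrix applied to $a_i$ in $c_j$ is a polynomial in $\mH$ that lies between $0$ and $\Phi$. So \eqref{eqn:Phi} gives $c_j^\top\mH c_j\le a_i^\top\mH\Phi^2a_i\le\lambda$. Given $\mQ_1,\dots,\mQ_{j-1}$, the variance of $\ve{c_j}{\Delta_j}$ equals that of $\ve{(\mI-\mQ_j)c_j}{f^{j-1}}$. It is therefore at most
\[
\E{\norm{(\mI-\mQ_j)c_j}^2}\norm{f^{j-1}}^2=c_j^\top\mH c_j\,\norm{f^{j-1}}^2\le\lambda\norm{f^{j-1}}^2 .
\]
Let $\iota_j$ be the indicator of the event $\sum_{t<j}\norm{f^t}^2\le\eta\lambda$, which depends only on $\mQ_1,\dots,\mQ_{j-1}$. The stopped sum $M=\sum_{j=1}^{K-1}\iota_j\ve{c_j}{\Delta_j}$ has mean zero, and
\[
\E{M^2}\le\lambda\,\E{\sum_j\iota_j\norm{f^{j-1}}^2}\le\eta\lambda^2 .
\]
On the event $V\le\eta\lambda$, every $\iota_j$ equals one. On that event, \eqref{eqn:mart} and the Cauchy--Schwarz inequality give $M\le\sqrt{\lambda V}-\lambda\le-(1-\sqrt\eta)\lambda$. By the one-sided Chebyshev inequality,
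\[
\mathbb P(V\le\eta\lambda)\le\frac{\eta}{\eta+(1-\sqrt\eta)^2}\le2\eta ,
\]
which proves \eqref{eqn:smallball}.

\subsection{Combining the Four Runs}
By \eqref{eqn:smallball}, $2V/\lambda$ stochastically dominates a uniform variable on $[0,1]$. So for $\beta>0$,
\[
\E{\exp\left(-\beta(a_i^\top z)^2/\lambda\right)}=\E{(1+2\beta V/\lambda)^{-1/2}}\le\int_0^1\frac{du}{\sqrt{1+\beta u}}=\frac2{1+\sqrt{1+\beta}}.
\]
Using $1/x=\int_0^\infty\exp(-\beta x)\,d\beta$ and the independence of the runs,
\[
\E{\frac\lambda{\sum_{l=1}^3(a_i^\top z_l)^2}}\le\int_0^\infty\frac{8\,d\beta}{(1+\sqrt{1+\beta})^3}=\int_1^\infty\frac{16u\,du}{(1+u)^3}=6 .
\]
We have $\sum_j\hat\ell_j=\sum_{l=1}^4\norm{\mA z_l}^2$. In each ratio $\norm{\mA z_l}^2/\hat\ell_i$, drop run $l$ from the denominator, which makes the numerator and denominator independent. By \eqref{eqn:total} and \eqref{eqn:Phi},
\[
\E{\frac{\ell_i}{p_i}}\le\frac{\ell_i}\delta\,\E{\frac{\sum_j\hat\ell_j}{\hat\ell_i}}\le\frac{\ell_i}\delta\cdot4n\cdot\frac6\lambda\le\frac{56n}\delta .
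\]
This completes the proof. \qed

\section{Corollary Proofs and Examples}
\subsection{Proof of Corollary~\ref{cor:compare}}\label{app:compare}
By \eqref{eqn:rhou}, $\rho_u<1$ means $\alpha<qg_{\min}$. Since $g_{\min}\le g_j\le2$ and $\sum_js_j=1$,
\[
\frac\alpha{2q}\le\psi\le\frac\alpha{qg_{\min}}<1,\qquad\frac n2\le\sum_j\frac1{g_j}\le\frac n{g_{\min}}.
\]
This gives Assumption~\ref{ass:alpha} and the two displayed bounds on $h$.

Let $\omega=\sigma_{\max}(\mX)$. By \eqref{eqn:design}, $h\le\alpha^2\omega/q$, with equality only if $\mX=\omega\mI$. Choose $j$ such that $\omega=(1+hs_j)/(\alpha s_jg_j)$. By \eqref{eqn:rhou},
\[
\omega(1-\rho_u)\le\omega\alpha s_j\left(g_j-\frac\alpha q\right)=1+s_j\left(h-\frac{\alpha^2\omega}q\right)\le1 .
\]
Hence $\rho=1-1/\omega\le\rho_u$ and $h\le\alpha^2\omega/q\le h_u$. Both inequalities are strict unless $\mX=\omega\mI$, in which case $p^\star$ is the row-norm distribution. \qed

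\subsection{Proof of Corollary~\ref{cor:rk}}\label{app:rk}
For $q=1$ we have $\mG=2\mI$ and $\psi=\alpha/2$. So $h=\alpha n/(2-\alpha)$ and $\mX=(\mH^{-1}+h\mI)/(2\alpha)$, whose largest eigenvalue is $(\kappa^2+h)/(2\alpha)$. Finally, $p_i^\star=(\ell_i+h\norm{a_i}^2)/(n+h)$ and $h/(n+h)=\alpha/2$. \qed

\subsection{Proof of Corollary~\ref{cor:tail}}\label{app:tail}
Let $\bar u$ and $\bar v$ be the tail averages of $u^k$ and $v^k$. By convexity, \eqref{eqn:bias} and \eqref{eqn:prefactor},
\[
\E{\norm{\mA\bar u}^2}\le3\nu\rho^{k_0}\sigma_{\max}^2(\mA)\norm{e^0}^2.
\]
By \eqref{eqn:mean}, $\E{v^{k+t}\mid v^k}=(\mI-\alpha\mH)^tv^k$. Since $\mI-\alpha\mH\succeq0$ and $\mH\sum_{t\ge0}(\mI-\alpha\mH)^t=\mI/\alpha$,
\[
\E{\norm{\mA\bar v}^2}\le\frac2{J^2}\sum_{k=k_0}^{k_0+J-1}\sum_{t\ge0}\E{\ve{v^k}{\mH(\mI-\alpha\mH)^tv^k}}
=\frac2{\alpha J^2}\sum_{k=k_0}^{k_0+J-1}\E{\norm{v^k}^2}\le\frac{2h}{\alpha J}\norm{r^\star}^2 .
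\]
The triangle inequality in $L^2$ gives the first claim. For the second, use the bounds on $u^k$ and $v^k$ from Appendix~\ref{app:robust}. \qed

\subsection{Two Examples}\label{app:examples}
\emph{Uniform weights.} Let $\Sigma$ be any positive diagonal matrix with $\norm\Sigma_F=1$, and let $\mA$ consist of two copies of $\Sigma/\sqrt2$, one above the other. Let $r^\star$ have opposite nonzero entries in two identical rows of smallest norm, and zeros elsewhere. Then $\mA^\top r^\star=0$.

Take uniform weights with $\rho_u<1$. Since $\cT(\mI)\preceq\rho_u\mI$, the probabilities are stable. For diagonal $\mZ$ we have $\cS(\mZ)=\frac{\alpha^2}q\mH\mZ$, so $\mX_p$ is diagonal with entries $1/(\alpha s_j(g_j-\alpha/q))$. By \eqref{eqn:horizon-p},
\[
\lim_{k\to\infty}\E{\norm{e^k}^2}=\frac{\alpha\norm{r^\star}^2}{s_{\min}(qg_{\max}-\alpha)}\ge\frac{\alpha\kappa^2}{2q-\alpha}\norm{r^\star}^2 .
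\]

\emph{A leverage score above one half.} Let $q=1$, $0<\alpha<2$ and $\mA=(\sqrt\mu,\sqrt{1-\mu})^\top$, with $1/2<\mu<1$. Then $p^\star=(\mu,1-\mu)$, and the only unit residuals are $\pm(\sqrt{1-\mu},-\sqrt\mu)^\top$. Probabilities near $p^\star$ are stable, and for them \eqref{eqn:horizon-p} gives
\[
\hor(p)=\frac{\alpha\mu(1-\mu)\left(1/p_1+1/p_2\right)}{2-\alpha\left(\mu^2/p_1+(1-\mu)^2/p_2\right)}.
\]
Along the line $p_1+p_2=1$, the derivative of the denominator vanishes at $p^\star$, while that of the numerator does not. Hence $p^\star$ is not a minimizer.

\end{document}
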